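# The Largest Extension of the Inner-parameter Domain of Newton Multisplitting USAOR Methods for Nonlinear Equations with H-matrix Jacobians

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Li and Li proved local convergence of the Newton-relaxed non-stationary multisplitting USAOR method for compatible splittings of an H-matrix Jacobian. In their theorem, each processor takes its four parameters from a domain bounded by $2/(1+\rho)$. This paper determines how far that domain can be extended when only a bound $\rho$ on the Jacobi radius is known. For outer parameter $\gamma=1$ there is a largest extension, and we give it explicitly. Adding any other parameter vector makes the method fail on a linear problem with at most two processors. For the variant in which processors may be idle for bounded periods, we obtain a necessary and sufficient condition on all five real parameters, even when the processors share the same parameters. We also sharpen the estimate of the convergence rate.

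**Keywords:** Nonlinear equations, Matrix multisplitting, USAOR method, Convergence domain, H-matrix

## 1 Introduction

We are concerned with a root $x^*$ of a nonlinear system

$$F(x)=0,\qquad F:\Omega\subset\mathbb R^N\to\mathbb R^N. \tag{1}$$

Newton's method replaces (1) by the linear systems

$$A(x^k)x=b(x^k),\qquad A(x)=F'(x),\quad b(x)=F'(x)x-F(x). \tag{2}$$

For large $N$, these can be solved approximately and in parallel by a multisplitting iteration. Write $F'(x^*)=D-B$, where $D$ is the diagonal part, and let $\operatorname{spr}$ denote the spectral radius. The matrix $F'(x^*)$ is an H-matrix when $D$ is nonsingular and the *Jacobi radius* $\rho_*=\operatorname{spr}(|D|^{-1}|B|)$ is less than one.

In 1976, Alefeld and Varga [1] proved convergence of SSOR for H-matrices. In 1984, Neumaier and Varga [11] found its exact threshold for a single triangular splitting: $2$ for $\rho_*\le1/2$, and $2/(1+\sqrt{2\rho_*-1})$ otherwise. In 1985, O'Leary and White [12] introduced multisplittings, and Bru, Elsner and Neumann [4] later allowed varying numbers of local iterations. In 1989, Frommer and Mayer [8] established the relaxation bound $2/(1+\rho_*)$ for multisplittings. AOR versions and their convergence domains were studied in [3, 9, 14], SSOR and USAOR versions in [15, 17], and processor-dependent parameters in [16]. In 2014, Cvetković and Kostić [7] removed the ordering of the two AOR parameters in a related method for complementarity problems. Newton multisplitting methods were analysed by Li [10] and by Arnal, Migallón and Penadés [2].

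In 2019, Zhang, Li and Li [18] combined Newton's method with USAOR sweeps in which processor $t$ has its own parameters $p_t=(\alpha_t,\beta_t,\eta_t,\xi_t)$. Put

$$\mathcal P_0(\rho)=\Big\{(\alpha,\beta,\eta,\xi):\ 0<\alpha,\eta<\frac2{1+\rho},\ \ 0\le\beta\le\alpha,\ \ 0\le\xi\le\eta\Big\}.$$

Their main result [18, Theorem 3.3] gives local convergence for compatible splittings if every $p_t\in\mathcal P_0(\rho_*)$ and the outer parameter satisfies $0<\gamma<2/(1+\rho')$. Here

$$\rho'=\max_t\{|1-\alpha_t|+\alpha_t\rho_*,\ |1-\eta_t|+\eta_t\rho_*\}.$$

To our knowledge, the published H-matrix domains for multisplitting USAOR are sufficient conditions only. For the class of problems with $\rho_*<\rho$, we prove the following.

* The method converges on a domain $\mathcal D(\rho)\subset\mathbb R^5$ (Theorem 3.3). This contains the theorem of [18] (Corollary 3.4).
* For $\gamma=1$, the corresponding explicit set $\mathcal P^*(\rho)$ is the largest extension of $\mathcal P_0(\rho)$ from which the processors can choose their parameters independently (Theorem 3.6, the main result).
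* If processors may be idle for bounded periods, membership in $\mathcal D(\rho)$ is necessary for each individual choice of the five parameters (Theorem 3.7).

Weighted maximum norms and the passage from linear to Newton iterations are standard [4, 8, 13]. Cyclic matrices are classical extremal examples for relaxation methods; compare [11]. Theorem 3.7 is in the spirit of the necessity theorem of Chazan and Miranker [5], although it uses no delayed data. Our additional ingredients are an exact norm computation for the double sweep and two constructions that turn a norm greater than one into divergence.

We shall use formal series $f=\sum_w f(w)w$ with real coefficients, where $w$ runs through the words in two noncommuting letters $\mathsf L,\mathsf U$. Each series has a unique form $f=f_0+\mathsf Lf_L+\mathsf Uf_U$ with $f_0\in\mathbb R$. For $r>0$ define

$$\|f\|_r=\sup_{n\ge0}\ \max_{w_1,\dots,w_n\in\{\mathsf L,\mathsf U\}}\ \sum_{j=0}^n|f(w_1\cdots w_j)|\,r^j\in[0,\infty].$$

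For a vector $v>0$, let $\|y\|_v=\max_i|y_i|/v_i$, with the same notation for the induced matrix norm.

**Lemma 1.1.** The quantity $\|\cdot\|_r$ satisfies the triangle inequality, and:

(a) $\|f\|_r=|f_0|+r\max\{\|f_L\|_r,\|f_U\|_r\}$;

(b) $\|f\|_r\le|f_0|+(r/\rho)(\|f\|_\rho-|f_0|)$ for $r<\rho$;

(c) $\|fg\|_r\le\|f\|_r\|g\|_r$ when both factors are finite.

**Proof.** The triangle inequality is immediate. For (a), separate the words by their first letter. For (b), use $r^j\le(r/\rho)\rho^j$ for $j\ge1$. For (c), the sum for $fg$ along $w_1\cdots w_n$ is at most

$$\sum_{i=0}^n|f(w_1\cdots w_i)|r^i\sum_{j=i}^n|g(w_{i+1}\cdots w_j)|r^{j-i}\le\|f\|_r\|g\|_r.\qquad\square$$

**Lemma 1.2.** Let $L,U$ be matrices with $(|L|+|U|)v\le rv$ for some $v>0$. If $\|f\|_r<\infty$, then the series $f(L,U)$ converges absolutely and $\|f(L,U)\|_v\le\|f\|_r$.

**Proof.** We show by induction on $n$, for all $f$, that

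$$\sum_{|w|\le n}|f(w)|\,w(|L|,|U|)\,v\le\|f\|_r\,v,$$

where $|w|$ is the length of $w$. This is clear for $n=0$. The hypothesis for $n-1$, applied to $f_L$ and $f_U$, bounds the left side by $|f_0|v+\|f_L\|_r|L|v+\|f_U\|_r|U|v$. By Lemma 1.1(a), this is at most $\|f\|_rv$. $\square$

## 2 Newton-relaxed Multisplitting USAOR Method

For $t=1,\dots,s$, let

$$A(x)=D(x)-L_t(x)-U_t(x),$$

where $D(x)$ is the diagonal part of $A(x)$, $L_t(x)$ is strictly lower triangular, and $U_t(x)$ has zero diagonal. Let $E_t\ge0$ be diagonal matrices with $\sum_tE_t=I$. Fix the number $l\ge1$ of multisplitting steps per Newton step.

**Algorithm 1.** (NRNMM-USAOR method [18])

Choose $x^0$. For $k=0,1,\dots$, evaluate $D,L_t,U_t,b$ at $x^k$ and set $z=x^k$. Perform (I) and (II) for $m=kl+1,\dots,(k+1)l$, and then set $x^{k+1}=z$.

(I) Each processor $t$ sets $y_t=z$ and repeats the following double sweep $q(m,t)$ times:

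$$\begin{aligned}
y'&\leftarrow(D-\beta_tU_t)^{-1}\{[(1-\alpha_t)D+(\alpha_t-\beta_t)U_t+\alpha_tL_t]y_t+\alpha_tb\},\\
y_t&\leftarrow(D-\xi_tL_t)^{-1}\{[(1-\eta_t)D+(\eta_t-\xi_t)L_t+\eta_tU_t]y'+\eta_tb\}.
\end{aligned}$$

(II) Set $z\leftarrow\gamma\sum_tE_ty_t+(1-\gamma)z$.

The schedule $q$ is *regular* if $q(m,t)\ge1$ for all $m,t$, as in [18]. It is *fair* if $q(m,t)\ge0$ and, for some $\kappa$, every processor has $q(m,t)\ge1$ at least once in any $\kappa$ consecutive steps. The method *converges locally* if its iterates are defined and tend to $x^*$ for all $x^0$ near $x^*$. Its factor $R_1$ is the supremum of $\limsup_k\|x^k-x^*\|^{1/k}$ over the sequences of iterates tending to $x^*$.

Fix $0<\rho<1$. Let $\mathcal F(\rho)$ be the class of all problems and multisplittings, with arbitrary $N$, $s$ and weights, that satisfy:

* **(A1)** $F(x^*)=0$, $F$ is G-differentiable in a neighbourhood of $x^*$, and $F'$ and all $L_t$ are continuous at $x^*$;
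* **(A2)** the splittings are *compatible*, that is, $|L_t(x^*)|+|U_t(x^*)|=|B|$ for every $t$;
* **(A3)** $D(x^*)$ is nonsingular and $\rho_*<\rho$.

**Remark 2.1.** The matrix $U_t$ is called upper triangular in Section 2 of [18], which would force all the splittings to coincide. We follow the usual convention, also used in Section 4 of [18], that $U_t$ is the remaining off-diagonal part. Our convergence results cover both readings, while the necessity results use the usual one. The strict inequality in (A3) allows us to decide the boundary points of the domains as well.

For $p=(\alpha,\beta,\eta,\xi)\in\mathbb R^4$ and $\gamma\in\mathbb R$, define the formal series

$$\begin{aligned}
P&=(1-\beta\mathsf U)^{-1}[1-\alpha+(\alpha-\beta)\mathsf U+\alpha\mathsf L],\\
Q&=(1-\xi\mathsf L)^{-1}[1-\eta+(\eta-\xi)\mathsf L+\eta\mathsf U],\\
S&=QP,\qquad T_q=1-\gamma+\gamma S^q.
\end{aligned}$$

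The constant terms of $S$ and $T_q$ are

$$\sigma=(1-\alpha)(1-\eta),\qquad c_q=1-\gamma+\gamma\sigma^q.$$

The iteration matrix of a double sweep on processor $t$ is $S^{(t)}=S(D^{-1}L_t,D^{-1}U_t)$ with $p=p_t$. This substitution is valid, and respects products, whenever $|\beta_t|\operatorname{spr}(|D^{-1}U_t|)<1$. Indeed, one Neumann series then converges absolutely and the other is finite. Step $m$ multiplies the error relative to the solution of (2) by

$$H_m=\sum_tE_t\big[(1-\gamma)I+\gamma (S^{(t)})^{q(m,t)}\big]. \tag{3}$$

To describe the domains, put

$$\begin{aligned}
g_1(z)&=(1-z)\alpha(1-\beta)+z(1-\alpha),\\
g_2(z)&=\alpha[(1-z)\beta+z],\\
g_3(z)&=(1-z)\alpha+z(1-\alpha)(1-\xi).
\end{aligned}$$

When $|\beta|\rho<1$ and $|\xi|\rho<1$, set

$$\mu=\max\Big\{1,\frac{|1-\beta|}{1-|\beta|\rho}\Big\},\quad u(z)=|g_1(z)|+|g_2(z)|\rho\mu,\quad \nu=\max\Big\{u(\xi),\frac{|g_3(\xi)|}{1-|\xi|\rho}\Big\}. \tag{4}$$

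For general $p$, keep the definition of $u$ and let $\mu$, and then $\nu$, be the least solutions in $[0,\infty]$ of

$$\mu=\max\{1,\ |1-\beta|+|\beta|\rho\mu\},\qquad \nu=\max\{u(\xi),\ |g_3(\xi)|+|\xi|\rho\nu\}, \tag{5}$$

with $0\cdot\infty=0$. This agrees with (4) where (4) applies. Finally, define

$$\Theta_\rho(p)=|\sigma|+\rho\max\{u(\eta),\ |g_3(\eta)|+|\eta|\rho\nu\}, \tag{6}$$

$$\mathcal P^*(\rho)=\{p:\ |\beta|\rho\le1,\ \ |\sigma|<1,\ \ \Theta_\rho(p)\le1\},$$

$$\mathcal D(\rho)=\Big\{(p,\gamma):\ |\beta|\rho\le1,\ \ \sup_{q\ge1}|c_q|<1,\ \ \sup_{q\ge1}\|T_q\|_\rho\le1\Big\}.$$

## 3 Convergence Analysis

A *run* in a word means a maximal block of consecutive letters $\mathsf U$.

**Lemma 3.1.** For every $p\in\mathbb R^4$:

(a) $\|S\|_\rho=\Theta_\rho(p)$;

(b) $S(\mathsf U)+S(\mathsf{UL})=1-\sigma$;

(c) $T_q(w)=0$ if $w$ has more than $q$ runs;

(d) if $p\in\mathcal P_0(\rho)$, then $\Theta_\rho(p)\le(|1-\alpha|+\alpha\rho)(|1-\eta|+\eta\rho)<1$. In particular, $\mathcal P_0(\rho)\subset\mathcal P^*(\rho)$.

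**Proof.** We have $P=1-\alpha+\alpha X$ and $Q=1-\eta+\eta Y$, where $X,Y$ are the series determined by

$$X=\mathsf L+\mathsf U(1-\beta+\beta X),\qquad Y=\mathsf U+\mathsf L(1-\xi+\xi Y).$$

For real $z$ put $S_z=(1-z+zY)P$. Then $S=S_\eta$ and $S_z=(1-z)P+z\mathsf UP+z\mathsf LS_\xi$. With $W=S_\xi-(1-\xi)(1-\alpha)$, this becomes

$$S_z=(1-z)(1-\alpha)+\mathsf U[g_1(z)+g_2(z)X]+\mathsf L[g_3(z)+zW]. \tag{7}$$

Neither $X$ nor $W$ has a constant term. Let $\rho\mu_n$ and $\rho\nu_n$ be the norms of their truncations to words of length at most $n$. Then $\mu_0=\nu_0=0$, and Lemma 1.1(a) gives

$$\begin{aligned}
\mu_{n+1}&=\max\{1,\ |1-\beta|+|\beta|\rho\mu_n\},\\
\nu_{n+1}&=\max\{|g_1(\xi)|+|g_2(\xi)|\rho\mu_n,\ |g_3(\xi)|+|\xi|\rho\nu_n\}.
\end{aligned}$$

These sequences increase to solutions of (5), and by induction they lie below every solution. Hence $\|X\|_\rho=\rho\mu$ and $\|W\|_\rho=\rho\nu$. Applying Lemma 1.1(a) to (7) with $z=\eta$ proves (a).

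Equation (7) also gives $S(\mathsf U)+S(\mathsf{UL})=g_1(\eta)+g_2(\eta)=1-\sigma$, which is (b).

The words occurring in $Q$ have the form $\mathsf L^i$ or $\mathsf L^i\mathsf U$. Those in $P$ have the form $\mathsf U^j$ or $\mathsf U^j\mathsf L$. Thus each word of $S$ has at most one run, and (c) follows.

In (d) we have $|1-\beta|+\beta\rho\le1$, so $\mu=1$ and $\|P\|_\rho=|1-\alpha|+\alpha\rho$. By symmetry, $\|Q\|_\rho=|1-\eta|+\eta\rho$. Now use Lemma 1.1(c). $\square$

**Lemma 3.2.**

(a) If $p\in\mathcal P^*(\rho)$, and either $0<\gamma\le1$ or $1<\gamma<2/(1+\Theta_\rho(p))$, then $(p,\gamma)\in\mathcal D(\rho)$.

(b) Suppose that $\gamma=1$, or that $0<\gamma<1$ and $\sigma\ge0$. Then $(p,\gamma)\in\mathcal D(\rho)$ if and only if $p\in\mathcal P^*(\rho)$.

(c) Suppose that $\gamma\ge1$ and $\sigma\le0$. Then $(p,\gamma)\in\mathcal D(\rho)$ if and only if $|\beta|\rho\le1$, $\gamma(1+|\sigma|)<2$ and $\gamma(1+\Theta_\rho(p))\le2$.

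**Proof.** For $\gamma>0$,

$$|c_q|\le|1-\gamma|+\gamma|\sigma|^q,\qquad \|T_q\|_\rho\le|1-\gamma|+\gamma\Theta_\rho(p)^q. \tag{8}$$

This proves (a) and the sufficiency in (b) and (c). In (b) and (c) we have $(1-\gamma)\sigma\ge0$, so both inequalities are equalities for $q=1$. This proves the necessity. $\square$

**Theorem 3.3.** Take a problem in $\mathcal F(\rho)$, and suppose that $(p_t,\gamma)\in\mathcal D(\rho)$ for every $t$. Then Algorithm 1 converges locally for every fair schedule. For a regular schedule and every $r\in(\rho_*,\rho)$,

$$R_1\le\Gamma_r^{\,l}<1,\qquad\text{where}\quad \Gamma_r=\max_{p\in\{p_1,\dots,p_s\}}\ \sup_{q\ge1}\|T_q\|_r .$$

**Proof.** Let $\bar c<1$ bound all the numbers $|c_q|$, $q\ge1$, belonging to $p_1,\dots,p_s$. Lemma 1.1(b) gives $\Gamma_r\le\bar c+(r/\rho)(1-\bar c)<1$.

Put $J_*=|D(x^*)|^{-1}|B|$ and $v=(rI-J_*)^{-1}\mathbf 1$, where $\mathbf 1=(1,\dots,1)^T$. Then $v>0$ and $J_*v<rv$. By (A1) and (A2), on some ball about $x^*$,

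$$\big(|D(x)^{-1}L_t(x)|+|D(x)^{-1}U_t(x)|\big)v\le rv\qquad(t=1,\dots,s).$$

On this ball $A(x)$ is nonsingular, and the sweeps are defined because $|\beta_t|r<1$.

Let $\vartheta_i$ be the sum of $(E_t)_{ii}$ over the processors with $q(m,t)\ge1$. By (3) and Lemma 1.2, at any point of the ball,

$$|y|\le v\quad\Longrightarrow\quad|(H_my)_i|\le(1-\vartheta_i)|y_i|+\vartheta_i\Gamma_rv_i. \tag{9}$$

In particular, $\|H_m\|_v\le1$.

Let $\hat x(x)=x-A(x)^{-1}F(x)$. By (A1) and the mean value inequality, $F$ is Fréchet differentiable at $x^*$. Therefore

$$\hat x(x)-x^*=A(x)^{-1}[A(x)(x-x^*)-F(x)]=o(\|x-x^*\|_v).$$

Write $d^k=x^k-x^*$ and $\Pi_k=H_{(k+1)l}\cdots H_{kl+1}$, evaluated at $x^k$. Then

$$d^{k+1}=\Pi_kd^k+(I-\Pi_k)(\hat x(x^k)-x^*).$$

Given $\varepsilon>0$, we can thus shrink the ball so that, whenever $x^k$ lies in it,

$$\|d^{k+1}-\Pi_kd^k\|_v\le\varepsilon\|d^k\|_v. \tag{10}$$

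*Case 1: the schedule is regular.* Every $\vartheta_i$ equals one, so $\|d^{k+1}\|_v\le(\Gamma_r^l+\varepsilon)\|d^k\|_v$. Small $\varepsilon$ gives local convergence. A sequence tending to $x^*$ eventually lies in every such ball, so $R_1\le\Gamma_r^l$.

*Case 2: the schedule is fair.* Put $\Gamma'=1-(1-\Gamma_r)/s\in[\Gamma_r,1)$, and apply $\kappa$ consecutive matrices $H_m$ to a vector with $|y|\le v$. For each $i$, a processor with $(E_t)_{ii}\ge1/s$ works in one of these steps. By (9), component $i$ has modulus at most $\Gamma'v_i$ after that step, and later steps preserve this bound. The product therefore has norm at most $\Gamma'$.

If $(1+\varepsilon)^\kappa\|d^k\|_v$ is less than the radius of the ball, then by (10) the next $\kappa$ iterates stay in the ball, and

$$\|d^{k+\kappa}\|_v\le[\Gamma'+(1+\varepsilon)^\kappa-1]\,\|d^k\|_v.$$

The bracket is less than one for small $\varepsilon$, and local convergence follows. $\square$

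**Corollary 3.4.** Assume (A1) and (A2), and let $F'(x^*)$ be an H-matrix. Suppose that $|\beta_t|\rho_*<1$ and $|\xi_t|\rho_*<1$ for all $t$, and that

$$\theta=\max_t\Theta_{\rho_*}(p_t)<1,\qquad 0<\gamma<\frac2{1+\theta}.$$

Then Algorithm 1 converges locally for every regular schedule, and $R_1\le(|1-\gamma|+\gamma\theta)^l$.

**Proof.** Formulas (4) and (6) are continuous in $\rho$ at $\rho_*$, also when $\rho_*=0$. Hence the hypotheses persist for some $\rho>\rho_*$. Apply Lemma 3.2(a) and Theorem 3.3, bound $\Gamma_r$ by (8), and let $r\downarrow\rho_*$. $\square$

By Lemma 3.1(d), the hypotheses of [18, Theorem 3.3] imply those of the corollary, with $\theta\le(\rho')^2$.

We turn to necessity, beginning with two simple obstructions.

**Lemma 3.5.** Let there be one processor, with parameters $p$.

(a) If $|\beta|\rho>1$, the method is undefined for some linear problem in $\mathcal F(\rho)$.

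(b) Suppose that $F$ is linear and that $S^{(1)}$ has an eigenvalue $\lambda$ with $\sup_{q\ge1}|1-\gamma+\gamma\lambda^q|\ge1$. Then local convergence fails for some regular schedule. The condition on $\lambda$ holds whenever $|\lambda|\ge1$.

**Proof.** For (a), take $L=0$, $U=\beta^{-1}\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $F(x)=(I-U)x$. Then $I-\beta U$ is singular.

For (b), choose $q_m$ with $|1-\gamma+\gamma\lambda^{q_m}|\ge1-2^{-m}$ for $m\ge1$. The partial products of these factors stay away from zero. Hence the iteration does not converge when the initial error is a nonzero multiple of a suitable one of the real and imaginary parts of an eigenvector. The last assertion holds because the powers of $\lambda$ are unbounded if $|\lambda|>1$, and come arbitrarily close to $1$ if $|\lambda|=1$. $\square$

The remaining examples are *cyclic problems*. These have $F(x)=(I-J)x$, where the nonzero entries of $J$ occupy the positions $(i,i-1)$, with indices modulo $N$. Call this position *edge $i$*. Edge $1$ is the position $(1,N)$, and it is the only edge above the diagonal.

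Label each edge $\mathsf L$ or $\mathsf U$, giving edge $1$ the label $\mathsf U$. This defines a compatible splitting $J=L+U$ with $L$ strictly lower triangular. The *word read from $i$* is the sequence $w_1w_2\cdots$ of labels on the edges $i,i-1,\dots$. If $\pi_j$ is the product of the entries on the first $j$ of these edges, then

$$(f(L,U)y)_i=\sum_{j\ge0}f(w_1\cdots w_j)\,\pi_j\,y_{i-j}. \tag{11}$$

We write $e_i$ for the $i$th unit vector.

**Theorem 3.6.** Let $\mathcal P_0(\rho)\subset\mathcal P\subset\mathbb R^4$. Assume that $\gamma=1$, or that $0<\gamma<1$ and $\sigma\ge0$ on $\mathcal P\setminus\mathcal P_0(\rho)$. Then the following are equivalent:

(i) Algorithm 1 converges locally for every problem in $\mathcal F(\rho)$, every regular schedule, and every choice of $p_1,\dots,p_s\in\mathcal P$.

(ii) $\mathcal P\subset\mathcal P^*(\rho)$.

If (ii) fails, then (i) already fails for a linear problem with at most two processors, weights with entries $0$ and $1$, and counts $q(m,t)\in\{1,2\}$ independent of $m$.

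**Proof.** Lemma 3.2(a) and Theorem 3.3 show that (ii) implies (i).

Conversely, let $p\in\mathcal P\setminus\mathcal P^*(\rho)$. If $|\beta|\rho>1$, use Lemma 3.5(a). If $|\sigma|\ge1$, then $|c_1|\ge1$, and the method with $q=1$ fails for the scalar function $F(x)=x$. We may therefore assume $\Theta_\rho(p)>1$, so that

$$\|T_1\|_\rho=1-\gamma+\gamma\Theta_\rho(p)>1.$$

We construct one processor that amplifies a single component, and a second that preserves all the others.

*The first processor.* Choose a word along which the sum defining $\|T_1\|_\rho$ exceeds one, and append $\mathsf{ULU}$. Call the result $w=w_1\cdots w_N$, and put $\tau_j=T_1(w_1\cdots w_j)\rho^j$. By Lemma 3.1(c), $T_1$ vanishes on every word beginning with $w$. In particular,

$$\Lambda:=\sum_{j=0}^{N-1}|\tau_j|>1.$$

Let $\epsilon=1$ if $\tau_0\ge0$, and $\epsilon=-1$ otherwise. Take a cyclic problem of order $N$ with entries $\pm\rho$. Choose the signs on the edges $N,N-1,\dots,2$ successively so that

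$$\epsilon\,T_1(w_1\cdots w_j)\,\pi_j\ge0\qquad(1\le j\le N-1),$$

where the products $\pi_j$ start at edge $N$. Give edge $1$ the entry $-\rho$.

Processor 1 has parameters $p$, count $1$ and weight $E_1=e_Ne_N^T$. Its labels are chosen so that the word read from $N$ begins with $w$. This is allowed because $w_N=\mathsf U$. Both letters occur, so $L_1$ and $U_1$ are nilpotent and the sweeps are defined. Let $H$ denote the matrix (3). By (11), row $N$ of $\epsilon H$ is nonnegative and has sum $\Lambda$.

*The second processor.* Put $E_2=I-E_1$. Let $L_2$ contain the positive entries of $J$, and $U_2$ the negative ones. This is allowed because edge $1$ is negative. For the moment take $p_2=(0,0,\omega,\omega)$ with $\omega=2/(1+\rho)$. Then $S^{(2)}=-K$, where

$$K=(I-\omega L_2)^{-1}\big[(\omega-1)I+\omega|U_2|\big].$$

Since $(L_2+|U_2|)\mathbf 1=\rho\mathbf 1$ and $\omega-1+\omega\rho=1$, we have $K\mathbf 1=\mathbf 1$. Moreover,

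$$K\ge(\omega-1)(I+\omega L_2)+\omega|U_2|.$$

Thus, whatever signs were chosen above, $K$ is a stochastic matrix that is positive on the diagonal and on every edge.

*Case 1: $\tau_0\ge0$.* Give processor 2 the count $2$. Rows $1,\dots,N-1$ of $\epsilon H$ are then those of $(1-\gamma)I+\gamma K^2$.

*Case 2: $\tau_0<0$.* Our assumptions force $\gamma=1$. Give processor 2 the count $1$. Rows $1,\dots,N-1$ of $\epsilon H$ are then those of $K$.

In both cases $G=\epsilon H$ is nonnegative, is positive on the edges $1,\dots,N-1$, and satisfies $G\mathbf 1=\mathbf 1+(\Lambda-1)e_N$. In particular, $(G^je_N)_j>0$ for $1\le j\le N-1$. It follows that

$$G^N\mathbf 1=\mathbf 1+(\Lambda-1)\sum_{j=0}^{N-1}G^je_N>\mathbf 1$$

in every component. Hence $\operatorname{spr}(H)>1$.

Finally, replace $p_2$ by $(\delta,0,\omega-\delta,\omega-\delta)$, and multiply $J$ and its splittings by $1-\delta$. For small $\delta>0$, the new $p_2$ lies in $\mathcal P_0(\rho)$, the problem lies in $\mathcal F(\rho)$, and $\operatorname{spr}(H)>1$ by continuity. Since $F$ is linear, $x^k=H^{kl}x^0$. This sequence is unbounded for suitable arbitrarily small $x^0$, so (i) fails. $\square$

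This proof uses the freedom, present in [18], to give different parameters to different processors. With fair schedules, neither that freedom nor any restriction on $\gamma$ is needed.

**Theorem 3.7.** Let $(p,\gamma)\in\mathbb R^5$, and let every processor use $p$. Then Algorithm 1 converges locally for every problem in $\mathcal F(\rho)$ and every fair schedule if and only if $(p,\gamma)\in\mathcal D(\rho)$.

**Proof.** Sufficiency is Theorem 3.3. Let $(p,\gamma)\notin\mathcal D(\rho)$. By Lemma 3.5, with part (b) applied to the scalar function $F(x)=x$, we may assume $|\beta|\rho\le1$ and $\sup_q|c_q|<1$. Then $|\sigma|<1$, and letting $q\to\infty$ gives $|1-\gamma|<1$. Also, $\|T_q\|_\rho>1$ for some $q$, which we now fix.

Choose $0<r<\rho$ and a word $w=w_1\cdots w_n$ ending in $(\mathsf{LU})^{q+2}$ such that the numbers $\tau_j=T_q(w_1\cdots w_j)r^j$ satisfy $\sum_{j=0}^n|\tau_j|>1$. Since $|\tau_0|<1$, there is a $k\ge1$ with $\tau_k\ne0$.

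*Step 1: an amplifying recursion.* Put $V_i=\{0\}$ for $i\le0$, and $V_1=\{1\}$. For $i\ge2$, let $V_i$ be the smallest set of reals that contains $0$ and satisfies

$$a_j\in V_{i-j}\ \ (0\le j\le n)\quad\Longrightarrow\quad\sum_{j=0}^n\tau_ja_j\in V_i. \tag{12}$$

We claim that $\bigcup_iV_i$ is unbounded. Otherwise the diameters $\delta_i$ of the sets $V_i$ are bounded. By (12),

$$\delta_i\ge\sum_{j=0}^n|\tau_j|\delta_{i-j}\quad(i\ge2),\qquad\delta_{k+1}\ge|\tau_k|>0,$$

while $\delta_i=0$ for $i\le1$. Choose $z\in(0,1)$ with $\sum_j|\tau_j|z^j>1$. Then $\Delta=\sum_{i\ge2}\delta_iz^i$ is finite and positive, and $\Delta\ge\Delta\sum_j|\tau_j|z^j>\Delta$. This contradiction proves the claim.

*Step 2: the problem.* By Lemma 3.1(b), one of the words $\mathsf U$, $\mathsf{UL}$ has a nonzero coefficient in $S$. Call it $w'$, let $h\in\{1,2\}$ be its length, and put $\zeta=\gamma S(w')r^h\ne0$. By Step 1, there are $M\ge2$ and $a\in V_M$ with $|\zeta^{n+1}a|>1$.

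Take the cyclic problem of order $N=M+(n+1)h-1\ge M+n$ with the entry $r$ on every edge. Use $N$ processors with $E_i=e_ie_i^T$, labelled as follows.

* For $2\le i\le M$, the word read from $i$ by processor $i$ begins with $w$, except that edge $1$ keeps the label $\mathsf U$.
* For $i=1$ or $i>M$, the word read from $i$ by processor $i$ begins with $\mathsf{ULU}$.

All unspecified labels are $\mathsf U$. The problem lies in $\mathcal F(\rho)$, and the sweeps are defined because $|\beta|r<1$.

A *move at $i$* is a step in which only processor $i$ works. It changes only component $i$. If some $S^{(i)}$ has spectral radius at least one, Lemma 3.5(b) finishes the proof. Otherwise, the matrix of a move at $i$ tends to $I-\gamma e_ie_i^T$ as its count grows. The powers of this limit tend to the *erasure* $I-e_ie_i^T$. Thus every erasure is a limit of nonempty products of moves at $i$. For now we allow erasures as well as moves.

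*Step 3: realizing the recursion.* Call a vector $y$ *prepared* if $y_1=1$ and $y_j=0$ for $M<j\le N$. Let $2\le i\le M$. The first $n$ letters read by processor $i$ differ from $w$ in at most one place, so they contain at least $q+1$ runs. By Lemma 3.1(c), no term with $j\ge n$ contributes to (11) for $f=T_q$. The terms with $i\le j\le n$ involve components beyond $M$, which vanish in a prepared vector. Hence a move at $i$ with count $q$ acts on prepared vectors by

$$y_i\leftarrow\sum_{j=0}^{\min(n,i-1)}\tau_jy_{i-j}. \tag{13}$$

We show that for each $a'\in V_i$, some sequence of moves and erasures at the indices $2,\dots,i$ makes $y_i=a'$, starting from any prepared vector. Use induction on $i$ and, for fixed $i$, on the number of applications of (12) that generate $a'$. The value $0$ is produced by an erasure. For $a'=\sum_j\tau_ja_j$, first make $y_i=a_0$. Then make $y_{i-1}=a_1$, $y_{i-2}=a_2$, and so on, down to index $\max(2,i-n)$. None of these operations changes a component already set. If index $1$ is needed, it already has the only value in $V_1$. The move (13) completes the induction.

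*Step 4: closing the cycle.* Start from $e_1$ and erase the components $2,\dots,N$. Make $y_M=a$ by Step 3, and erase all other components. The result is $ae_M$.

By (11), a move at $M+h$ with count $1$, followed by the erasure at $M$, gives $\zeta ae_{M+h}$. After $n+1$ such transfers we reach index $N+1\equiv1$, with the vector $\zeta^{n+1}ae_1$. The product of all these moves and erasures therefore has an eigenvalue of modulus greater than one.

Replace each erasure by a sufficiently close product of moves. By continuity, the spectral radius still exceeds one. Every component was erased at least once, so every processor works in the resulting finite schedule. Repeating it periodically gives a fair schedule with unbounded iterates for suitable arbitrarily small $x^0$. $\square$

The domain takes a simple form for the USSOR and SSOR methods.

**Corollary 3.8.** Let $p=(\alpha,\alpha,\eta,\eta)$. Then $p\in\mathcal P^*(\rho)$ if and only if $|\sigma|<1$, $|\alpha|\rho<1$, $|\eta|\rho<1$ and

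$$|\sigma|+(1-\sigma)\rho\max\Big\{|1-\alpha|+|\alpha|\rho,\ \frac{|1-\alpha|}{1-|\alpha|\rho},\ \frac{|1-\eta|}{1-|\eta|\rho}\Big\}\le1. \tag{14}$$

For $0\le\sigma<1$, these conditions reduce to

$$-\frac{1-\rho}{2\rho}\le\alpha,\eta\le\frac{1+\rho}{2\rho}.$$

In particular, $(\omega,\omega,\omega,\omega)\in\mathcal P^*(\rho)$ if and only if $0<\omega<2$ and $\omega\le(1+\rho)/(2\rho)$.

**Proof.** Assume $|\sigma|<1$. Here

$$g_1(\eta)=(1-\sigma)(1-\alpha),\qquad g_2(\eta)=(1-\sigma)\alpha,\qquad g_3(\eta)=(1-\sigma)(1-\eta),$$

and $\Theta_\rho(p)=|\sigma|+\rho\nu$. If $|\alpha|\rho\ge1$ or $|\eta|\rho\ge1$, then (5) gives $\nu=\infty$. Otherwise (4) shows that $\Theta_\rho(p)$ is the left side of (14).

For $\sigma\ge0$, (14) says that the maximum is at most $1/\rho$. For its last two entries this means $|1-z|+|z|\le1/\rho$ at $z=\alpha,\eta$, which is the stated interval. The bound on the first entry, and the inequalities $|\alpha|\rho<1$ and $|\eta|\rho<1$, follow from that interval. Finally, take $\alpha=\eta=\omega$. $\square$

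**Remark 3.1.** The SSOR threshold $\min\{2,(1+\rho)/(2\rho)\}$ exceeds $2/(1+\rho)$ for every $\rho\in(0,1)$. For $\rho>1/3$ it is smaller than the single-splitting threshold of [11], so that threshold does not carry over to the settings of Theorems 3.6 and 3.7. Intervals of a similar kind are known as sufficient conditions for the acceleration parameter of a single AOR sweep; see, for example, [6].

## 4 Numerical Examples

The values below are direct evaluations of the preceding formulas.

**Example 4.1.** The test problem of [18] is $Cx+\phi(x)=3\cdot\mathbf 1$, where $C=\operatorname{tridiag}(-1,8,-1)$ and $\phi_i(x)=x_ie^{ix_i}$. At a nonnegative root, the diagonal entries of the Jacobian are at least $8$, so $\rho_*<1/4$ in every dimension. Table 1 compares the two domains for $\rho=1/4$ and $\gamma=1$, with $\rho'$ also evaluated at $1/4$. The first two parameter vectors are taken from [18].

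**Table 1.** Parameter domains and contraction bounds for $\rho=1/4$

| $(\alpha,\beta,\eta,\xi)$ | In $\mathcal P_0$ | $(\rho')^2$ | $\Theta_{1/4}$ | In $\mathcal P^*$ |
|---|---|---|---|---|
| $(0.9,0.6,0.9,0.6)$ | yes | 0.1056 | 0.0955 | yes |
| $(1.4,0.8,1.4,0.8)$ | yes | 0.5625 | 0.4225 | yes |
| $(1.9,1.9,1.9,1.9)$ | no | – | 0.8914 | yes |
| $(3,0,1,1)$ | no | – | 0.6875 | yes |
| $(1,2,1,1)$ | no | – | 0.1250 | yes |
| $(1.7,0,1.7,0)$ | no | – | 1.2656 | no |

**Example 4.2.** For $\rho=1/2$, the SSOR threshold is $4/3$ in [18], $3/2$ in Corollary 3.8, and $2$ for a single triangular splitting [11]. Take $\gamma=1$ and $p_1=(1.8,1.8,1.8,1.8)$. The construction of Theorem 3.6 works with the word $\mathsf{UULU}$ and gives

$$J=\frac12\begin{pmatrix}0&0&0&-1\\-1&0&0&0\\0&1&0&0\\0&0&-1&0\end{pmatrix}.$$

Here $L_1$ contains only the entry $(2,1)$, and $L_2$ only the entry $(3,2)$. With $E_1=e_4e_4^T$, $p_2=(0,0,4/3,4/3)$, and counts $1$ and $2$, we obtain

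$$H=\begin{pmatrix}1/9&0&4/9&4/9\\4/9&1/9&0&4/9\\4/9&4/27&1/9&8/27\\0.1458&0.1296&0.144&0.64\end{pmatrix}.$$

The vector $y=(1,1,1,1.07)^T$ satisfies $Hy\ge1.02y$, so $\operatorname{spr}(H)\ge1.02$. Divergence persists when $p_2$ is moved slightly into $\mathcal P_0(1/2)$ and $J$ is slightly reduced.

## 5 Conclusions

For compatible multisplittings of H-matrix Jacobians with Jacobi radius below $\rho$, and for $\gamma=1$, the explicit set $\mathcal P^*(\rho)$ is the largest extension of the inner-parameter domain in the theorem of Zhang, Li and Li. When processors may be idle for bounded periods, $\mathcal D(\rho)$ is the exact domain of all five parameters. Lemma 3.2 gives it explicitly whenever $\gamma>0$ and $(1-\gamma)(1-\alpha)(1-\eta)\ge0$. In the other cases its description involves the norms of all the series $T_q$.

Two questions about regular schedules are not settled here. One is the exact domain when all processors must share the same parameters. The other is the largest extension for the combinations of $\gamma$ and $\sigma$ outside Theorem 3.6. In both cases Theorem 3.3 supplies a sufficient condition.
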